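\documentclass[authoryear]{elsarticle}

\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\begin{frontmatter}
\title{Scheduling under Linear Constraints: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider makespan minimization on $m$ identical machines when the
processing times may be any nonnegative solution of $k$ given linear
inequalities. Nip, Wang and Wang showed that this problem can be solved in
polynomial time if $m=1$, if $k\le 2$, or if $m$ and $k$ are both fixed. They
also gave a polynomial-time approximation scheme for fixed $m$ and two
approximation algorithms for the general, NP-hard case. We give a shorter proof
of these guarantees, based on one linear relaxation followed by the longest
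processing time rule. The approximation scheme needs no discretization of the
processing times. A single packing lemma gives exactness for $k\le 2$ and, for
every $k\ge2$, the approximation ratio $2m/(2m+2-\min\{k,m+1\})$, which is
never larger than either of the earlier ratios.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

In most scheduling models the processing times are data. In some, such as
scheduling with controllable processing times \citep{SS07}, the planner can
influence them. \citet{NWW16} proposed a model in which the planner selects the
whole vector of processing times from a polyhedron and then distributes the
jobs among identical machines. They named it scheduling under linear
constraints (SLC). In one of their examples, a job is a batch of an alloy, and
the inequalities require the batches together to yield enough of each metal.

Their main result is a classification of the problem by the number $m$ of
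machines and the number $k$ of constraints. It is summarized in Table~3 of their
paper and proved in seven theorems, using five lemmas and five
algorithms.\footnote{Numbers of their statements refer to arXiv:1510.08551. We
know of no other proof of the classification.} In this paper we prove the whole
classification, without using any of their results. Table~\ref{tab:results}
lists the statements. There, $n$ is the number of jobs, $L$ is the input length,
PTAS stands for polynomial-time approximation scheme, and $K$ is a function of
$k$ and $m$ recalled in Section~\ref{sec:compare}. Our ratio is
\begin{equation}\label{eq:rho}
\rho=\frac{m}{m+1-q/2},\qquad\text{where } q=\max\{2,\min\{k,m+1\}\}.
\end{equation}
The remaining entries of their table are special cases of these rows.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllc}
\toprule
Case & \citet{NWW16} & This paper & Theorem\\
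\midrule
$m=1$ & exact, $O((n+k)^3L)$ & the same & \ref{th:m1}\\
$k=1$ & closed form, $O(n)$ & the same & \ref{th:k1}\\
$m$, $k$ fixed & exact, $O(n^{m+k-1}L)$ & the same & \ref{th:fixed}\\
$m\ge2$ fixed, $k$ input & NP-hard, PTAS & the same & \ref{th:hard}, \ref{th:ptas}\\
$m$, $k$ input & strongly NP-hard & the same & \ref{th:hard}\\
$k=2$, any $m$ & exact, $O(n^4L)$ & exact, $O(n^3L)$ & \ref{th:rho}\\
any $m$, any $k$ & ratio $\min\{\frac{m}{m-K},2-\frac1m\}$ &
  ratio $\rho$, no larger & \ref{th:rho}, \ref{th:compare}\\
\bottomrule
\end{tabular}
\caption{The Classification of the SLC Problem}\label{tab:results}
\end{table}

We replace the five algorithms by one, which has two parameters. The savings are
in three places.

\begin{enumerate}
\item \emph{The approximation scheme.} The original scheme guesses the largest
jobs, locates their lengths on a geometric grid, and analyzes three cases for
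the job that finishes last. We guess only the machines of the large jobs. Their
lengths remain variables, and the other jobs are kept small by the linear
constraint $x_j\le\theta t$, where $t$ is the makespan variable. The grid and
the three cases disappear.

\item \emph{An arbitrary number of machines.} The original treatment has one
algorithm for $k=2$ and one for each of the two ratios. The ratio $m/(m-K)$ is
obtained by sorting the vertices of a linear program into types and summing a
cyclic system of inequalities for each type. We use one observation: if the
longest processing time rule overruns a deadline, it exhibits $m+1$ disjoint
groups of jobs, no two of which fit together. This gives all three guarantees at
once, with a ratio that is often smaller.

\item \emph{One constraint.} A direct estimate replaces the construction of
primal and dual solutions.
\end{enumerate}

The arguments for $m=1$ and for hardness, and the count of positive variables
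for fixed $m$ and $k$, were already short. They are those of \citet{NWW16}, and
we include them for completeness. The better running time for $k=2$ reflects
only a faster standard way of finding a vertex.

The paper is arranged as follows. Section~\ref{sec:problem} defines the problem,
reviews the earlier work that we draw on, and presents the algorithm.
Section~\ref{sec:single} handles one machine or one constraint.
Sections~\ref{sec:fixed} and~\ref{sec:arbitrary} treat a fixed and an arbitrary
number of machines, respectively, and Section~\ref{sec:end} concludes.

\section{Problem Description}\label{sec:problem}

\begin{definition}
An instance of the SLC problem consists of $m\ge1$ identical machines, a job set
$J=\{1,\ldots,n\}$, a matrix $A\in\mathbb{Q}^{k\times n}$ with $k\ge1$, and a
vector $\bm b\in\mathbb{Q}^k$. A solution consists of processing times
$\bm x\ge0$ with $A\bm x\ge\bm b$, together with an assignment of each job to one
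machine. The load of a machine is the total processing time of its jobs. The
largest load, called the makespan, is to be minimized.
\end{definition}

We write $x(S)=\sum_{j\in S}x_j$. We assume that $A\bm x\ge\bm b$, $\bm x\ge0$
is feasible; otherwise all the linear programs below are infeasible, and this is
detected. There are finitely many assignments, and for each of them the best
$\bm x$ solves a linear program. Hence the optimal makespan $C^*$ is attained.

We use two standard facts about linear programming. First, at a vertex of a
polyhedron in $\mathbb{R}^d$, at least $d$ of the defining inequalities are
tight \citep{Sch86}. Second, consider a linear program with $O(N)$ nonnegative
variables and $O(N)$ constraints, whose nonzero data have total length $O(L)$.
If its optimum is finite, an optimal vertex exists and can be found in $O(N^3L)$
arithmetic operations, by an interior point method followed by Gaussian
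elimination. Infeasibility is detected within the same bound \citep{Vai90,Ye97}.

Our ingredients have a long history. List scheduling and its analysis are due to
\citet{Gra66}. The \emph{longest processing time} (LPT) rule takes the jobs in
nonincreasing order of length and appends each to a machine of least current
load. It is due to \citet{Gra69}, as is the idea of placing a few large jobs
exhaustively and the rest greedily. \citet{LST90} combined the enumeration of
large jobs with the rounding of a vertex for unrelated machines. For given
processing times, \citet{BS03} proved that the LPT makespan is at most
$2-2/(m+1)$ times the optimal preemptive makespan; this is the value of $\rho$
when $k>m$. The use of groups that pairwise do not fit together is familiar from
the analysis of first fit in bin packing. The closest work is that of
\citet{NWW16}. When no job is preassigned, the relaxation below is their (LP7),
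rescaled and with a different constant, and the bound of $k$ on its fractional
jobs is their Lemma~3.

A \emph{partial assignment} $I=(I_1,\ldots,I_m)$ consists of disjoint sets of
jobs, where $I_l$ is placed on machine $l$. The jobs in none of these sets are
\emph{free}. For $\theta\ge0$, consider the linear program
\[
\LP(I,\theta)\qquad
\begin{array}{lll}
\min & t\\
\text{s.t.} & A\bm x\ge\bm b\\
& x(J)\le mt\\
& x(I_l)\le t & \text{for every nonempty } I_l\\
& 0\le x_j & \text{for every job } j\\
& x_j\le\theta t & \text{for every free job } j.
\end{array}
\]
Its constraints imply $t\ge0$. We allow $\theta>1$.

\begin{algorithm}[htb]
\caption{Relaxation followed by LPT, with parameters $(h,\theta)$}\label{alg}
\begin{algorithmic}[1]
\FOR{each partial assignment $I$ of at most $h$ jobs for which $\LP(I,\theta)$
is feasible}
\STATE Find an optimal vertex $(\bm x,t)$ of $\LP(I,\theta)$.
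\STATE With processing times $\bm x$, start from $I$ and add the free jobs by
the LPT rule.
\ENDFOR
\STATE \textbf{return} the best solution found.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:relax}
Take an optimal solution with processing times $\bm x^*$. Let $I$ be the
restriction of its assignment to a set that contains every job with
$x_j^*>\theta C^*$. Then $\LP(I,\theta)$ is feasible, and its optimal value is
at most $C^*$.
\end{lemma}

{\noindent\bf Proof.} The point $(\bm x^*,C^*)$ satisfies every constraint.
$\hfill\Box$

\section{Single Machine or Single Constraint}\label{sec:single}

\begin{theorem}\label{th:m1}
If $m=1$, the SLC problem can be solved in $O((n+k)^3L)$ operations.
\end{theorem}

{\noindent\bf Proof.} The makespan is $x(J)$, so the problem is itself a linear
program. $\hfill\Box$\medskip

Now let the only constraint be $\sum_j a_jx_j\ge b$. If $b\le0$, then $\bm x=0$
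is optimal, so suppose that $b>0$. By feasibility, some $a_j$ is positive. Let
$S$ consist of $m$ jobs with the largest positive coefficients, or of all jobs
with positive coefficients if there are fewer than $m$. Put
$\sigma=\sum_{j\in S}a_j$.

\begin{theorem}\label{th:k1}
If $k=1$ and $b>0$, then $C^*=b/\sigma$. It is optimal to give each job of $S$
length $b/\sigma$ and its own machine, and to give every other job length zero.
This solution can be found in $O(n)$ operations.
\end{theorem}

{\noindent\bf Proof.} The stated solution is feasible. In any solution of
makespan $C$, the jobs on one machine contribute to $\sum_j a_jx_j$ at most $C$
times their largest positive coefficient, and at most zero if they have none.
Different machines hold different jobs, so $b\le\sigma C$. The set $S$ is found
by linear-time selection \citep{BFPRT73}. $\hfill\Box$

\section{Fixed Number of Machines}\label{sec:fixed}

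Both algorithms of this section rest on Graham's estimate for list scheduling.

\begin{lemma}\label{lem:list}
If $(\bm x,t)$ is feasible for $\LP(I,\theta)$, then adding the free jobs to $I$
by the LPT rule gives makespan at most $\bigl(1+\frac{m-1}{m}\theta\bigr)t$.
\end{lemma}

{\noindent\bf Proof.} The preassigned jobs finish by time $t$. A free job $j$
goes to a least loaded machine, so it starts by time $(x(J)-x_j)/m$. It
therefore finishes by $t+\frac{m-1}{m}x_j$, and $x_j\le\theta t$. $\hfill\Box$

\subsection{Fixed Number of Constraints}

\begin{theorem}\label{th:fixed}
For fixed $m$ and $k$, Algorithm~\ref{alg} with $(h,\theta)=(m+k-1,0)$ finds an
optimal solution in $O(n^{m+k-1}L)$ operations.
\end{theorem}

{\noindent\bf Proof.} Fix the assignment of an optimal solution, and minimize
$t$ subject to $A\bm x\ge\bm b$, $\bm x\ge0$ and the $m$ conditions that each
load is at most $t$. At an optimal vertex at least $n+1$ inequalities are tight,
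so at least $n+1-m-k$ processing times are zero. Thus some optimal solution has
at most $h$ jobs of positive length. By Lemmas~\ref{lem:relax}
and~\ref{lem:list}, the iteration that preassigns these jobs as in that solution
gives makespan at most $C^*$.

There are $O(n^h)$ iterations. Each takes $O(L)$ operations, because the free
jobs have length zero and the rest of the linear program has a constant number
of variables and constraints. $\hfill\Box$

\subsection{Arbitrary Number of Constraints}

\begin{theorem}\label{th:hard}
If $k$ is part of the input, the SLC problem is NP-hard for every fixed $m\ge2$.
It is strongly NP-hard if $m$ is also part of the input.
\end{theorem}

{\noindent\bf Proof.} Under the constraints $x_j\ge p_j$ for all $j$, where
$p_j\ge0$, it is optimal to take $x_j=p_j$. This is makespan minimization with
given processing times, which has both hardness properties \citep{GJ79}.
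$\hfill\Box$

\begin{theorem}\label{th:ptas}
Fix $m\ge2$ and a rational $\epsilon>0$, and let $k$ be arbitrary. With
$\theta=m\epsilon/(m-1)$ and $h=\lfloor(m-1)/\epsilon\rfloor$,
Algorithm~\ref{alg} runs in polynomial time and returns a solution of makespan
at most $(1+\epsilon)C^*$.
\end{theorem}

{\noindent\bf Proof.} An optimal solution has $x^*(J)\le mC^*$, so at most
$m/\theta=(m-1)/\epsilon$ of its jobs are longer than $\theta C^*$. Some
iteration preassigns exactly these jobs, as in that solution. In this iteration
$t\le C^*$ by Lemma~\ref{lem:relax}, and the makespan is at most $(1+\epsilon)t$
by Lemma~\ref{lem:list}. There are at most $(mn+1)^h$ iterations, each of which
takes polynomial time. $\hfill\Box$

\section{Arbitrary Number of Machines}\label{sec:arbitrary}

In this section no job is preassigned, which we indicate by $I=\emptyset$. We
take $\theta=\rho$, as defined in \eqref{eq:rho}. Note that $2\le q\le m+1$ and
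$\rho\ge1$.

\subsection{Any Number of Constraints}

\begin{lemma}\label{lem:pack}
If $(\bm x,t)$ is a vertex of $\LP(\emptyset,\rho)$, then the LPT schedule for
$\bm x$ has makespan at most $T=\rho t$.
\end{lemma}

{\noindent\bf Proof.} If $t=0$, then $\bm x=0$, so let $t>0$. Call job $j$
\emph{fractional} if $0<x_j<T$. At least $n+1$ inequalities are tight. Of these,
at most $k+1$ come from $A\bm x\ge\bm b$ and $x(J)\le mt$. The others come from
the bounds $0\le x_j\le T$, at most one for each job and none for a fractional
job. Hence at most $k$ jobs are fractional.

Suppose that the lemma fails, and let $j$ be the first job whose placement
creates a load greater than $T$. Let $y_1,\ldots,y_m$ be the loads just before
this step, and put $y_{m+1}=x_j$. These $m+1$ numbers are the total lengths of
disjoint groups of jobs, and none exceeds $T$.

Since $j$ goes to a least loaded machine, $y_l+x_j>T$ for all $l\le m$. In
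particular, all $m+1$ numbers are positive. Each machine thus holds an earlier
job, so $y_l\ge x_j$ by the LPT order. Consequently, \emph{any two of the $m+1$
numbers add up to more than $T$}.

A group whose total lies strictly between $0$ and $T$ contains a fractional job.
So at most $\min\{k,m+1\}\le q$ of the numbers are less than $T$, and the
$m+1-q$ largest equal $T$. The other $q\ge2$ numbers have average greater than
$T/2$, because every pair of them does. Therefore
\[
x(J)\ \ge\ \sum_{l=1}^{m+1}y_l\ >\ (m+1-q)\,T+\frac q2\,T\ =\ mt,
\]
contrary to the constraint $x(J)\le mt$. $\hfill\Box$

\begin{theorem}\label{th:rho}
For all $m$ and $k$, Algorithm~\ref{alg} with $(h,\theta)=(0,\rho)$ returns a
solution of makespan at most $\rho C^*$ in $O((n+k)^3L)$ operations. In
particular, if $k\le2$, it finds an optimal solution in $O(n^3L)$ operations.
\end{theorem}

{\noindent\bf Proof.} No job of an optimal solution is longer than
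$C^*\le\rho C^*$. So $t\le C^*$ by Lemma~\ref{lem:relax}, and the makespan is at
most $\rho t$ by Lemma~\ref{lem:pack}. If $k\le2$, then $q=2$ and $\rho=1$.

The algorithm solves one linear program with $O(n+k)$ variables and constraints.
Written in the variables $\bm x$ and $T=\rho t$, its nonzero data have length
$O(L)$. The LPT rule uses at most $n$ machines and takes $O(n\log n)$
operations. $\hfill\Box$

\subsection{Comparison with the Earlier Ratios}\label{sec:compare}

It remains to check that $\rho$ is at least as good as the two ratios of
\citet{NWW16}. Put
\[
f(y)=y-\frac{k}{k+1-y}=\frac{(y-1)(k-y)}{k+1-y},\qquad \tilde k=k+1-\sqrt k .
\]
They define $K=f(m)$ if $\tilde k>m$, and
$K=\max\{f(\lfloor\tilde k\rfloor),f(\lceil\tilde k\rceil)\}$ otherwise. On
$[1,k]$ the function $f$ is concave and has its maximum at $\tilde k$. Thus $K$
is the largest value of $f$ at an integer between $1$ and $\min\{m,k\}$, and
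$K<m$.

\begin{theorem}\label{th:compare}
For all $m$ and $k$, we have $\rho\le\min\{\frac{m}{m-K},\,2-\frac1m\}$.
\end{theorem}

{\noindent\bf Proof.} Since $q\le m+1$, we have
$\rho\le\frac{2m}{m+1}\le2-\frac1m$. The other bound is equivalent to
$K\ge q/2-1$. If $k=1$, both sides are zero. If $k\ge2$, take
$y=q-1=\min\{k-1,m\}$. Then $k-y\ge1$, so $K\ge f(y)\ge(y-1)/2=q/2-1$.
$\hfill\Box$\medskip

The inequality can be strict. For $m=k=10$, the ratio drops from $15/8$ to
$5/3$. For $m=100$ and $k=50$, it drops from about $1.584$ to about $1.316$.

\section{Conclusion}\label{sec:end}

Three choices of the parameters in one algorithm cover the nontrivial positive
results on the SLC problem. The choice $\theta=0$ is exact for fixed $m$ and
$k$, and a small $\theta>0$ gives a PTAS for fixed $m$. The choice
$\theta=\rho$, with no enumeration, is exact for $k\le2$ and is a
$\rho$-approximation in general.

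\citet{NWW16} also asked whether the problem is solvable in polynomial time for
fixed $k\ge3$ and arbitrary $m$, and whether it has a fully polynomial-time
approximation scheme for fixed $m$ and arbitrary $k$. We have not addressed
these two questions.

\end{document}
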